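# Decomposable Vertex Sparsifiers with Polylogarithmic Loss for Minimum-Cost and $\ell_q$ Flows in Undirected Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Vertex sparsification does not commute with taking unions of graphs, and this is the main obstacle to computing Schur complements over distributed graphs. We show that every undirected network can be replaced by a few forests, with Steiner vertices, over which it commutes approximately, for all terminal sets at once. The number of forests, their depth and the approximation factor are polylogarithmic in the size of the graph and in the ratio of its extreme edge parameters.

The result holds for minimum-cost multicommodity flow, where the factor applies to both cost and capacity. It also holds for $\ell_q$-norm flows for each $1\le q\le\infty$, with forests that depend on $q$. For $q=2$, every Schur complement of the graph is approximated by the sum of the Schur complements of the forests. For a single commodity, we further approximate these costs from a linear sketch with polylogarithmically many nonzeros per vertex. In the message passing model without edge duplication, each new terminal then costs polylogarithmically many bits once the boundary vertices have been described. All constructions take expected polynomial time.

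## 1. Introduction

A vertex sparsifier of a graph $G(V,E)$ is a small graph that behaves like $G$ when observed from a set of *terminals* $T\subseteq V$. For electrical energy, the *Schur complement* $SC(G,T)$ is an exact one: $f^\top SC(G,T)f$ is the least energy of an extension of $f\in\mathbb R^T$ to all vertices. Subsetwise spanners play a similar role for distances, and flow sparsifiers do so for congestion.

Zhu, Liu and Bi (2021) studied Schur complements and spanners when the edges are divided among $s$ sites that communicate with a coordinator. They observed that Schur complements are not *decomposable*: if $G$ is split into $G_1,\dots,G_s$, then $\sum_i SC(G_i,T)$ can differ from $SC(G,T)$. The sum can even vanish, as it does when a two-edge path between two terminals is split in the middle. They recovered decomposability by adding to $T$ the *boundary* $B$, the set of vertices with edges at several sites. The resulting protocol uses $\tilde O(|T\cup B|s)$ bits.

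This suggests a structural question. Can every graph be rewritten as a sum of a few simple pieces, so that decomposability holds for every $T$ with no boundary at all? If the pieces are shallow forests, then each vertex has a short fixed *label*, namely its paths to the roots. A sparsifier for any $T$ is then the union of the labels of $T$. We answer the question affirmatively, up to polylogarithmic factors, for resistances, distances, congestion and the costs between them.

A *network* is a connected undirected loopless multigraph with $n\ge2$ vertices, $m$ edges, and lengths and capacities $\ell_e,c_e\in[1,W]$. A *weighted graph* has weights $w_e\in[1,W]$ instead. Throughout, $\Lambda=\log_2(2mW)$.

A *demand* $\mathbf b=(b^1,\dots,b^k)$ is a list of zero-sum vectors in $\mathbb R^V$, one per commodity. Orient the edges arbitrarily. A *flow* for $\mathbf b$ consists of vectors $x^i\in\mathbb R^E$ with net outflows $b^i$, and its *load* is $x_e=\sum_i|x^i_e|$. Minimizing over such flows, define

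$$\mathrm{OPT}_G(\mathbf b)=\min\Big\{\sum_e\ell_ex_e:\ x\le c\Big\},\qquad \mathrm{opt}_{q,G}(\mathbf b)=\min\|(x_e/w_e)_e\|_q .$$

The first value is $\infty$ if no flow is *feasible*, that is, satisfies $x\le c$. The second measures total length for $q=1$ and congestion for $q=\infty$. For $q=2$ and one commodity, it is the square root of the electrical energy with conductances $w_e^2$.

A *forest over $V$* is a rooted forest that contains the vertices of $V$ as leaves. Its edge parameters may be any positive numbers. Given forests $F_1,\dots,F_K$ over $V$, let $H_T$ be their disjoint union with the $K$ copies of each terminal identified. **Copies of non-terminals are not identified.** Only the paths from terminals to roots can carry flow, so the rest of $H_T$ may be deleted.

*Table 1.* Approximations that are built before the terminals or demands are known. The middle column lists the closest earlier results known to us.

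| Cost | Earlier work | This paper |
|---|---|---|
| Congestion | One tree, polylogarithmic loss | Recovered |
| Length | Tree covers and sparse sketches, polylogarithmic loss | Recovered |
| $\ell_q$, $1<q<\infty$ | Dense linear sketch, $O(\log n)$ loss | Forests and sparse sketch, $\Lambda^{O(1)}$ loss |
| Length and capacity together | Expander hierarchies, $n^{o(1)}$ or $n^{\epsilon}$ loss | Forests and sparse sketch, $\Lambda^{O(1)}$ loss |

**Our Contributions.** (1) The main result is the decomposition into forests.

**Theorem 1 (Minimum-Cost Flows).** *For every network $G$ there are $K=O(\Lambda^2)$ forests over $V$ of depth $O(\Lambda)$, with lengths and capacities, and $\alpha=O(\Lambda^9)$, such that for every $T\subseteq V$ and every demand $\mathbf b$ supported on $T$,*
$$\mathrm{OPT}_G(\mathbf b/\alpha)\le \mathrm{OPT}_{H_T}(\mathbf b)\le \mathrm{OPT}_G(\mathbf b).$$

The left inequality is a bicriteria guarantee. It says that a feasible flow in $H_T$ can be realized in $G$ with load at most $\alpha c$ and at most $\alpha$ times the cost.

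**Theorem 2 ($\ell_q$ Flows and Schur Complements).** *For every weighted graph $G$ and every $q\in[1,\infty]$ there are $K=O(\Lambda^2)$ weighted forests over $V$ of depth $O(\Lambda)$, and $\alpha=O(\Lambda^{10})$, such that for every $T\subseteq V$ and every demand $\mathbf b$ supported on $T$,*
$$\mathrm{opt}_{q,G}(\mathbf b)/\alpha\le \mathrm{opt}_{q,H_T}(\mathbf b)\le \mathrm{opt}_{q,G}(\mathbf b).$$
*The constants do not depend on $q$. For $q=2$, with squared weights as conductances,*
$$SC(G,T)\preceq\sum_{i=1}^K SC(F_i,T)\preceq\alpha^2\,SC(G,T)\qquad\text{for all }T\subseteq V .$$

(2) For one commodity, the optimization over $H_T$ can be replaced by an explicit formula. We write $t_+=\max\{t,0\}$ and set $\infty\cdot0=0$.

**Theorem 3 (Sparse Cost Sketches).** *(a) For every network there is a family of functions $\theta:V\to[0,1]$, with numbers $\lambda_\theta\in(0,\infty]$ and $\tau_\theta\ge0$, such that each vertex lies in $O(\Lambda^6)$ supports and every zero-sum $b\in\mathbb R^V$ satisfies*
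$$\mathrm{OPT}_G(b/\alpha)\le A(b):=\sum_\theta\lambda_\theta\big(|\langle\theta,b\rangle|-\tau_\theta\big)_+\le \mathrm{OPT}_G(b),\qquad\alpha=O(\Lambda^{12}).$$
*(b) For every weighted graph and every $q\in[1,\infty]$ there is a matrix $\Pi$ with $O(\Lambda^6)$ nonzeros per column such that every zero-sum $b\in\mathbb R^V$ satisfies*
$$\|\Pi b\|_q\le \mathrm{opt}_{q,G}(b)\le O(\Lambda^{19})\,\|\Pi b\|_q .$$

(3) The results extend to arbitrary convex edge costs under a fixed budget (Corollary 1). They also give a one-way distributed protocol in which terminals arrive online (Corollary 2). The objects in Theorems 1–3 are computed in expected polynomial time and always satisfy their guarantees.

**Related Work.** For congestion, one tree serves all terminal sets (Räcke, 2002). For distances, a small family of trees does (Awerbuch & Peleg, 1990; Thorup & Zwick, 2005). Flow sparsifiers (Moitra, 2009; Leighton & Moitra, 2010) achieve better factors but are built for one terminal set. Dynamic Schur complements (Durfee et al., 2019) allow new terminals with accuracy $1+\epsilon$, at polynomial overhead. For non-quadratic power laws, exact sparsifiers of bounded size can fail to exist even with three terminals (arXiv:2612.22878).

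The closest work is on length-constrained expander hierarchies (Haeupler et al., 2022) and on the flow emulators and vertex sparsifiers built from them (Haeupler et al., 2024a; 2024b). These control length and congestion together. However, their losses multiply from level to level, and the versions we know do not make both polylogarithmic. Ghaffari et al. (2021) obtain polylogarithmic bounds for hop-constrained oblivious routing, which selects paths inside $G$ and does not itself compress $G$.

Sparse cost sketches are the preconditioners in the framework of Sherman (2013; 2017). They are known with polylogarithmic parameters for $q=\infty$ (Räcke, 2002) and $q=1$ (Li, 2020; Andoni et al., 2020; Rozhoň et al., 2022). For general $q$, oblivious routing (Englert & Räcke, 2009) gives a linear sketch with no such sparsity guarantee.

We borrow four ideas:

- Fractional cuts and their exponential potential come from Haeupler et al. (2022).
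- Representing a tree node by a distribution on its cluster comes from Räcke (2002).
- Common refinements of a bottom-up hierarchy appear in Li et al. (2025).
- Products of partitions of unity at adjacent scales appear in Rozhoň et al. (2022).

Our additions are a hierarchy that is nested and shared by all length scales, a direct charging of flow paths to that hierarchy, and the two-parameter telescoping identity of Section 3.

## 2. Decomposable Vertex Sparsifiers

We first build the hierarchy, then turn it into forests, and finally treat convex costs. Running times refer to rational data; replacing real edge parameters by rationals within a factor of two affects only constants. Rescaling all lengths, or all capacities, merely rescales the outputs.

**Notations and Definitions.** We use the standard padded decomposition.

**Lemma 1** (Bartal, 1996; Calinescu et al., 2001). *There is a constant $C_0\ge1$ with the following property. For every pseudometric on $n\ge2$ points and every $\rho>0$, one can sample in polynomial time a partition into sets of diameter at most $\rho$ that splits any given closed ball of radius $t$ with probability at most $C_0\,t\log_2 n/\rho$.*

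Assume that $W$ is an integer. Let $R=\lceil C_1\Lambda\rceil$ and $\rho=\lceil20C_0(R+1)\Lambda\rceil$, where the constant $C_1$ is large enough that $2^R\ge16\rho mW$.

The *scales* are $h_j=2^j/(2\rho)$ for $0\le j\le L$, where $L=O(\Lambda)$ is the first index with $h_L\ge nW$. Put $\ell^{(j)}=\ell/h_j$ for $j<L$, and $\ell^{(L)}=0$. The remaining parameters are

$$J=24\lceil\Lambda\rceil,\qquad \Delta=\lceil8\rho\ln(8n)\rceil,\qquad \kappa=\lceil384(L+1)\Delta\ln n\rceil,\qquad \gamma=\kappa R+1 .$$

Thus $\Delta=O(\Lambda^3)$ and $\gamma=O(\Lambda^6)$.

A *cut* is a vector $y\in\mathbb R^E_{\ge0}$, and its volume is $\mathrm{vol}(y)=\sum_ec_ey_e$. Given cuts $Y_0\ge Y_1\ge\dots\ge Y_R$, let $d_{j,r}$ be the shortest-path pseudometric for the edge lengths $\ell^{(j)}+Y_r$, and let

$$\mu_r(u)=\sum_{e\ni u}c_eY_r(e).$$

The pseudometrics $d_{j,r}$ are nonincreasing in both indices. The measures $\mu_r$ are nonincreasing in $r$, and $\mu_r(V)=2\,\mathrm{vol}(Y_r)$.

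A *chain at scale $j$* is a sequence of partitions $\mathcal P_0,\dots,\mathcal P_R$ of $V$, each refining the next, in which the clusters of $\mathcal P_r$ have $d_{j,r}$-diameter at most $\rho$. A vertex $u$ is *padded* in the chain if, for every $r$, its cluster in $\mathcal P_r$ contains the closed $d_{j,r}$-ball of radius 2 around $u$.

To sample a chain, apply Lemma 1 to each $d_{j,r}$, and let $\mathcal P_r$ be the common refinement of the samples for $r,\dots,R$. Balls grow with $r$, so a vertex is padded whenever none of the $R+1$ samples splits its ball. This has probability at least $9/10$. By Hoeffding's inequality and a union bound, with probability at least $1/2$ every vertex is padded in more than half of $J$ independent chains. We resample until this holds.

**The Nested Hierarchy.**

**Lemma 2.** *In expected polynomial time one can compute cuts $Y_0\ge\dots\ge Y_R=0$, with $Y_0\ge2\rho$ on every edge, and $J$ chains at each scale, such that:*

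*(i) At each scale, every vertex is padded in more than $J/2$ chains.*

*(ii) For each chain at scale $j$ and each $r\ge1$, all vertices $u$ can simultaneously send $\mu_{r-1}(u)$ units to their own clusters in $\mathcal P_r$, spread in proportion to $\mu_{r-1}$. The paths used have length at most $\Delta h_j$, and their total load is at most $\gamma c$.*

Nesting makes the requirement circular. Raising $Y_r$ helps to route $\mu_{r-1}$, but it also raises $Y_{r-1}$, and hence $\mu_{r-1}$ itself. Algorithm 1 lets all levels grow together and never removes a cut. The analysis charges earlier cuts to the current measure, which can only have increased.

For a nonnegative matrix $D$ on ordered vertex pairs, with total $|D|$, consider the linear program over simple paths $P$, including trivial ones:

$$\max\ \sum_Px_P\Big(1-\frac{\ell^{(j)}(P)}{\Delta}\Big)\quad\text{s.t.}\quad \sum_{P:u\to v}x_P\le D(u,v),\quad \sum_{P\ni e}x_P\le\kappa c_e,\quad x\ge0. \tag{1}$$

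It has the usual polynomial-size edge formulation. Writing $\delta_z$ for distance under the edge lengths $z+\ell^{(j)}/\Delta$, its dual is

$$\min_{z\ge0}\ \kappa\,\mathrm{vol}(z)+\sum_{u,v}D(u,v)\big(1-\delta_z(u,v)\big)_+ . \tag{2}$$

**Algorithm 1** *NestedCuts*

1. Set $y_0=2\rho$ on every edge, and $y_1=\dots=y_R=0$.
2. Set $Y_r=y_r+\dots+y_R$ for all $r$. Sample $J$ chains at each scale so that (i) holds.
3. For every scale $j$, every chain at that scale and every $r\ge1$:
   - (a) Set $D(u,v)=\mu_{r-1}(u)\mu_{r-1}(v)/\mu_{r-1}(S)$ if $u,v$ share a cluster $S\in\mathcal P_r$ with $\mu_{r-1}(S)>0$, and $D(u,v)=0$ otherwise.
   - (b) While $|D|>1$ and (1) has value at least $|D|/2$, keep an optimal solution and subtract the routed amounts from $D$.
   - (c) If $|D|\le1$, route the remainder along $\ell$-shortest paths.
   - (d) Otherwise take an optimal $z$ in (2) and round it up to multiples of $1/(2\kappa mW)$. Add $\Delta z$ to $y_r$, discard all chains and paths, and return to Step 2.

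*Proof of Lemma 2.* For each pair $(j,r)$ and each vertex $u$, define

$$Z_u=\sum_{v\in V}e^{-d_{j,r}(u,v)/\rho}\in[1,n].$$

Cuts only grow, so none of these quantities ever increases.

Consider an execution of Step 3(d) at $(j,r)$. The value of (2) is below $|D|/2$, so before rounding $\mathrm{vol}(z)\le|D|/(2\kappa)$. Rounding adds at most $1/(2\kappa)$, and $|D|>1$. Hence the step increases $\mathrm{vol}(y_r)$ by at most $\Delta|D|/\kappa$.

The same bound on (2) shows that the pairs with $\delta_z(u,v)<1/4$ carry at most $2|D|/3$. Call the remaining pairs in the support of $D$ *separated*. They carry at least $|D|/3$. Let $d$ and $d'$ denote $d_{j,r}$ before and after the step. A separated pair has $d(u,v)\le\rho$ and $d'(u,v)\ge\Delta/4$.

We claim that for a separated pair, $\ln Z_u$ or $\ln Z_v$ drops by at least $1/8$. By symmetry assume $Z_u\ge Z_v$. Let $U=\{t:d'(u,t)\ge\Delta/8\}$. Every $t\notin U$ has $d'(v,t)\ge\Delta/8$. Since $d(u,v)\le\rho$,

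$$Z_u\le\sum_{t\in U}e^{-d(u,t)/\rho}+e\sum_{t\notin U}e^{-d(v,t)/\rho}.$$

So either the first sum is at least $Z_u/4$, or the second is at least $Z_u/4\ge Z_v/4$. With $d'$ in place of $d$, each sum is at most $ne^{-\Delta/(8\rho)}\le1/8$. As $Z_u,Z_v\ge1$, one of them loses at least an eighth of its value, which proves the claim.

In particular, Step 3(d) runs at most $8n(L+1)R\ln n$ times.

Let $\varepsilon_u$ be the drop of $\ln Z_u$ in the step. The row and column sums of $D$ are bounded by $\mu_{r-1}$, so

$$\frac{|D|}{24}\le\sum_{u,v}D(u,v)(\varepsilon_u+\varepsilon_v)\le2\sum_u\mu_{r-1}(u)\,\varepsilon_u .$$

Fix any moment, and sum this over all earlier executions at $(j,r)$. Each earlier measure is bounded by the current one, and the drops at each vertex total at most $\ln n$. The values $|D|$ therefore total at most $48\mu_{r-1}(V)\ln n=96\,\mathrm{vol}(Y_{r-1})\ln n$. Summing over the $L+1$ scales and using the choice of $\kappa$, we obtain at all times

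$$\mathrm{vol}(y_r)\le\tfrac14\mathrm{vol}(Y_{r-1})\qquad(1\le r\le R).$$

Downward induction now gives $\mathrm{vol}(Y_r)\le\frac12\mathrm{vol}(Y_{r-1})$. This is immediate for $r=R$. For $r<R$ it follows from

$$\mathrm{vol}(Y_r)=\mathrm{vol}(y_r)+\mathrm{vol}(Y_{r+1})\le\tfrac14\mathrm{vol}(Y_{r-1})+\tfrac12\mathrm{vol}(Y_r).$$

Consequently $\mathrm{vol}(Y_0)\le2\,\mathrm{vol}(y_0)\le4\rho mW$. This gives $\mu_0(V)\le2^{R-1}$ and $\mu_{R-1}(V)\le1$. So Step 3(d) never runs with $r=R$, and $Y_R=0$.

Finally, each iteration of Step 3(b) routes at least half of the remaining $D$. There are thus at most $R$ iterations, each with load at most $\kappa c$. Step 3(c) adds load at most $1\le c_e$.

For $j<L$, optimal solutions of (1) use only paths of length at most $\Delta h_j$, and Step 3(c) uses paths of length at most $\rho h_j$. For $j=L$, every simple path has length at most $h_L$. The final pass through Step 3 therefore establishes (ii). □

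When $r=0$ or $j=0$, distinct vertices are at distance at least $2\rho$, so all clusters are singletons.

**From the Hierarchy to Forests.** Each chain gives one forest, so $K=J(L+1)=O(\Lambda^2)$. The nodes of the forest are the pairs $(r,S)$ with $S\in\mathcal P_r$, and $(0,\{u\})$ is identified with $u$. If $\mu_r(S)>0$, which implies $r<R$, we join $(r,S)$ to the node $(r+1,S')$ with $S\subseteq S'$. For a chain at scale $j$, this edge $a$ receives

$$c^H_a=\mu_r(S),\qquad \ell^H_a=h_j/(4R).$$

**Lemma 3.** *If $\mathbf b$ is supported on $T$, then $\mathrm{OPT}_{H_T}(\mathbf b)\le\mathrm{OPT}_G(\mathbf b)$.*

*Proof.* Take a feasible flow in $G$. Discard its cycles and decompose each commodity into simple paths between terminals.

For a path $P$ from $u$ to $v$, let $j$ be the least index with $h_j\ge\ell(P)$. Since $h_0<1\le\ell(P)\le h_L$, we have $h_j<2\ell(P)$ and $\ell^{(j)}(P)\le1$. By Lemma 2(i), some chain at scale $j$ pads both $u$ and $v$. As $Y_R=0$, we have $d_{j,R}(u,v)\le1$, so $u$ and $v$ share a cluster of $\mathcal P_R$.

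Replace $P$ by the route in this forest from $u$ up to the first common cluster and down to $v$. The route has at most $2R$ edges, so its length is at most $h_j/2<\ell(P)$.

It remains to check that these edges exist and have enough capacity. The route needs the edge above $(r,S)$ only if exactly one end of $P$ lies in $S$. Follow $P$ from that end to its first vertex outside $S$. By padding, this segment has $(\ell^{(j)}+Y_r)$-length greater than 2, and hence $Y_r$-length greater than 1. All its edges touch $S$. The total flow that needs the forest edge is therefore at most

$$\sum_{e\text{ touching }S}Y_r(e)\,x_e\le\sum_{e\text{ touching }S}Y_r(e)\,c_e\le\mu_r(S).$$

Each route stays inside one forest and ends at terminals, so it is a path of $H_T$. □

For the converse, let $\Gamma=2\gamma RK=O(\Lambda^9)$ and $\sigma=8R\Delta=O(\Lambda^4)$.

**Lemma 4.** *There is a nonnegative matrix $M$, with rows indexed by $E$ and columns indexed by forest edges, such that $Mc^H\le\Gamma c$ and $M^\top\ell\le\sigma\ell^H$. For every $T$, if a demand supported on $T$ has a flow in $H_T$ with load $x$, then it has a flow in $G$ with load at most $Mx$.*

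*Proof.* Fix a chain at scale $j$. For a non-isolated node $(r,S)$ with $r\ge1$, let $\nu_{r,S}$ be the probability distribution on $S$ proportional to $\mu_{r-1}$. It is well defined because $\mu_{r-1}\ge\mu_r$. Let $\nu_{0,\{u\}}$ be the point mass at $u$.

For $r\ge1$ and $u\in S$ with $\mu_{r-1}(u)>0$, let $\zeta_{r,u}$ be the unit flow from $u$ to $\nu_{r,S}$ given by Lemma 2(ii). Put $\zeta_{0,u}=0$. To the edge $a$ from $(r,S)$ to $(r+1,S')$ assign

$$\xi_a=\sum_{u\in S:\ \mu_r(u)>0}\frac{\mu_r(u)}{\mu_r(S)}\,(\zeta_{r+1,u}-\zeta_{r,u}),\qquad M_{ea}=|\xi_a(e)| .$$

The flow $\xi_a$ has net outflow $\nu_{r,S}-\nu_{r+1,S'}$. Its cost is at most $2\Delta h_j=\sigma\ell^H_a$.

Consider the edges $a$ at one level $r$ of one forest. The load $\sum_ac^H_a|\xi_a|$ is at most

$$\sum_u\mu_r(u)\big(|\zeta_{r+1,u}|+|\zeta_{r,u}|\big)\le2\gamma c .$$

Here we used Lemma 2(ii) at level $r+1$ and, when $r\ge1$, at level $r$ together with $\mu_r\le\mu_{r-1}$. Summing over levels and forests gives $Mc^H\le\Gamma c$.

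Now map each commodity $x^i$ in $H_T$ to $\sum_ax^i_a\xi_a$. Each node contributes its own net outflow times its distribution $\nu$. Only terminals have nonzero net outflow, and their distributions are point masses, so the image routes $b^i$. The load bound follows from the triangle inequality. □

*Proof of Theorem 1.* Combine Lemmas 3 and 4, with $\alpha=\max\{\Gamma,\sigma\}$. □

**Extensions to Convex Costs.** Give each edge of a connected undirected graph a convex, lower semicontinuous cost $\Psi_e:[0,\infty)\to[0,\infty]$ with $\Psi_e(0)=0$. Assume that $w_e=\max\{t:\Psi_e(t)\le1\}$ exists and lies in $[1,W]$. Call a demand *affordable* if it has a flow with $\sum_e\Psi_e(x_e)\le1$.

Let $I=\lceil\log_2m\rceil+2$. Form a network $G'$ by replacing each edge $e$ with parallel copies $i=0,\dots,I$, where

$$c_{e,i}=\max\{t:\Psi_e(t)\le2^{-i}\},\qquad \ell_{e,i}=2^{-i}/c_{e,i}.$$

Convexity gives $2^{-i}w_e\le c_{e,i}\le w_e$. After rescaling, the parameter $\Lambda$ of $G'$ is therefore within a constant factor of that of $G$.

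**Lemma 5.** *(a) A load $x_e$ with $\Psi_e(x_e)\le1$ fits on one copy of $e$ at cost at most $2\Psi_e(x_e)+1/m$. In particular, affordable demands satisfy $\mathrm{OPT}_{G'}(\mathbf b)\le3$.*

*(b) If $\mathrm{OPT}_{G'}(\mathbf b)\le3$, then $\mathbf b/(I+1)$ is affordable.*

*Proof.* (a) Use the largest $i\le I$ with $\Psi_e(x_e)\le2^{-i}$. The cost is at most $2^{-i}$. This is at most $2\Psi_e(x_e)$ if $i<I$, and at most $1/m$ if $i=I$.

(b) Convexity gives $\Psi_e(t)\le\ell_{e,i}\,t$ for $t\le c_{e,i}$. For feasible loads $x_{e,i}$ of cost at most 3,

$$\sum_e\Psi_e\Big(\frac{\sum_ix_{e,i}}{I+1}\Big)\le\frac1{I+1}\sum_{e,i}\ell_{e,i}x_{e,i}\le1 .\qquad\square$$

Applying Theorem 1 to $G'$ gives the following.

**Corollary 1 (Convex Costs with a Fixed Budget).** *For costs $\Psi_e$ as above, there are $O(\Lambda^2)$ forests of depth $O(\Lambda)$, with lengths and capacities, and $\alpha=O(\Lambda^{10})$, such that the following holds for every $T$ and every $\mathbf b$ supported on $T$. If $\mathbf b$ is affordable, then $\mathrm{OPT}_{H_T}(\mathbf b)\le3$. If $\mathrm{OPT}_{H_T}(\mathbf b)\le3$, then $\mathbf b/\alpha$ is affordable.*

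For $\ell_q$ costs, the forests can be given costs of the same type as the input.

*Proof of Theorem 2.* Let $1/p+1/q=1$. Take $\Psi_e(t)=(t/w_e)^q$; for $q=\infty$, take $\Psi_e=0$ on $[0,w_e]$ and $\Psi_e=\infty$ beyond. A demand is then affordable exactly when $\mathrm{opt}_{q,G}(\mathbf b)\le1$. The copies in $G'$ have $c_{e,i}=2^{-i/q}w_e$ and $\ell_{e,i}=2^{-i/p}/w_e$, so

$$c_{e,i}^{1/p}\,\ell_{e,i}^{-1/q}=w_e .$$

Build the forests for $G'$, and give each forest edge the weight $w^H_a=3(c^H_a)^{1/p}(\ell^H_a)^{-1/q}$.

Suppose $\mathrm{opt}_{q,G}(\mathbf b)\le1$. Lemmas 5(a) and 3 give a flow in $H_T$ with load $x\le c^H$ and cost at most 3. Since

$$3x_a/w^H_a=(x_a/c^H_a)^{1/p}(\ell^H_ax_a)^{1/q},$$

we get $\|x/w^H\|_q\le1$. By homogeneity, $\mathrm{opt}_{q,H_T}\le\mathrm{opt}_{q,G}$.

Conversely, let $x$ be any load on $H_T$. For $q<\infty$ and an edge $e$ of $G'$, Hölder's inequality gives

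$$(Mx)_e^q\le(Mc^H)_e^{q-1}\sum_aM_{ea}(c^H_a)^{1-q}x_a^q .$$

Multiply by $\ell_ec_e^{1-q}=w_e^{-q}$, sum over $e$, and apply both inequalities of Lemma 4. The result is

$$\|Mx/w\|_q\le3\,\Gamma^{1/p}\sigma^{1/q}\,\|x/w^H\|_q .$$

For $q=\infty$ the same bound follows directly from $Mc^H\le\Gamma c$. Merging the $I+1$ copies of each edge loses a further factor of at most $(I+1)^{1/p}$. Thus $\alpha=O(\Lambda^{10})$.

For $q=2$ and one commodity, $\mathrm{opt}_{2,G}(b)^2=b^\top SC(G,T)^+b$. The same identity holds in $H_T$, which connects all terminals by the upper bound. Inverting on the zero-sum vectors gives

$$SC(G,T)\preceq SC(H_T,T)\preceq\alpha^2SC(G,T).$$

The forests share only terminals, so the energy is minimized in each forest separately. Hence $SC(H_T,T)=\sum_iSC(F_i,T)$. □

## 3. Sparse Cost Sketches

This section proves Theorem 3, using the hierarchy of Lemma 2.

**Notations.** For an edge $e=(u,v)$, write $\nabla_ef=f(u)-f(v)$. Linear programming duality gives

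$$\mathrm{OPT}_G(b)=\sup_{f\in\mathbb R^V}\ \langle b,f\rangle-\mathcal E(f),\qquad \mathcal E(f)=\sum_ec_e\big(|\nabla_ef|-\ell_e\big)_+ . \tag{3}$$

We view the pairs $g=(j,r)$ as the points of the grid $\{0,\dots,L\}\times\{0,\dots,R\}$, with $j$ horizontal. A *hub at $g$* is a pair $(t,S)$, where $t$ indexes a chain at scale $j$ and $S$ is a cluster of its partition $\mathcal P_r$. Put

$$\chi_{t,S}(u)=\min\{1,d_g(u,V\setminus S)\},\qquad \phi_{t,S}=\chi_{t,S}\Big/\sum_{(t',S')\text{ at }g}\chi_{t',S'},$$

where the distance to the empty set is $\infty$.

Each $\chi_{t,S}$ is 1-Lipschitz for $d_g$. For fixed $t$ the supports are disjoint, so the sum over $S$ equals the maximum and is also 1-Lipschitz. The denominator is therefore $J$-Lipschitz, and it exceeds $J/2$ by Lemma 2(i). Hence the functions $\phi_{t,S}$ at $g$ sum to one, and each has Lipschitz constant at most $2/J+4/J\le1/4$.

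For $g=(j,r)\ne(L,R)$, the *cell* $Q_g$ is the set of grid points in $\{j,j+1\}\times\{r,r+1\}$. It has two points if $j=L$ or $r=R$, and four points otherwise.

Choose one hub at each point of $Q_g$, and let $\theta$ be the product of their functions $\phi$. Our family consists of all such products that are not identically zero, indexed by the cell and the hubs. A product belonging to $Q_g$ is 1-Lipschitz for $d_g$, because $d_{g'}\le d_g$ for all $g'\in Q_g$. Each vertex lies in at most

$$\omega=(L+1)(R+1)J^4=O(\Lambda^6)$$

supports. For $\theta$ belonging to the cell of $(j,r)$, define

$$\tau_\theta=\mu_r(\mathrm{supp}\,\theta),\qquad \lambda_\theta=\begin{cases}h_j/(2\omega),&j<L,\\ \infty,&j=L.\end{cases}$$

**Overview.** By (3), it is enough to expand each potential $f$ in the functions $\theta$ with coefficients that satisfy two bounds. A coefficient must not be much larger than its length scale. Its product with $\tau_\theta$ must also be paid for by $\mathcal E(f)$.

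Ordinary differences between averages of $f$ need not satisfy either bound. We therefore clip those differences and add them around each cell. The sum is small because its terms are clipped. It is also minus the sum of the parts that were clipped off, and these parts are controlled by $\mathcal E(f)$.

**Lemma 6.** *Every $f\in\mathbb R^V$ can be written as a constant plus $\sum_\theta\beta_\theta\theta$, where*
$$|\beta_\theta|\le32\,\omega\Delta\,\lambda_\theta\quad\text{for all }\theta,\qquad \sum_\theta\tau_\theta|\beta_\theta|\le8\,\omega\gamma\,\mathcal E(f).$$

*Proof.* Assign a *value* $f_S$ to each hub $(t,S)$ at $g=(j,r)$. If $r\ge1$ and $\mu_{r-1}(S)>0$, it is the $\mu_{r-1}$-weighted average of $f$ on $S$. Otherwise it is the unweighted average. For $u\in S$ put

$$\eta_{g,t}(u)=\big(|f(u)-f_S|-\Delta h_j\big)_+ .$$

For $r=0$ this is zero. For $r\ge1$, every path $P$ from $u$ to $v$ in the routing of Lemma 2(ii) satisfies

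$$|f(u)-f(v)|\le\Delta h_j+\sum_{e\in P}\big(|\nabla_ef|-\ell_e\big)_+ .$$

Average over the paths leaving $u$, and then sum over $u$ using the load bound. This yields

$$\sum_u\mu_{r-1}(u)\,\eta_{g,t}(u)\le\gamma\,\mathcal E(f). \tag{4}$$

*An identity on the grid.* Let $(X_g)$ be any real array on the grid. Suppose $g'=(j',r')$ is immediately to the right of $g$ or immediately above it. Let $\mathrm{cl}(g,g')$ be $X_g-X_{g'}$ clipped to the interval $[-2\Delta h_{j'},2\Delta h_{j'}]$, and let $\mathrm{ex}(g,g')=X_g-X_{g'}-\mathrm{cl}(g,g')$.

To the cell of $g=(j,r)$ attach a number $\beta_g$, which depends only on the entries of $X$ in that cell:

- If $j<L$ and $r<R$, it is the sum of $\mathrm{cl}$ over the bottom and right sides of the cell, minus the sum over its left and top sides.
- If $r=R$, it is $\mathrm{cl}\big((j,R),(j+1,R)\big)$.
- If $j=L$, it is $\mathrm{ex}\big((L,r),(L,r+1)\big)$.

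Suppose that $X$ equals $X_{0,0}$ on the whole bottom row and the whole left column. In the sum over the four-point cells, interior sides cancel, and the bottom and left boundaries contribute zero. What remains is the sum of $\mathrm{cl}$ along the right boundary minus its sum along the top. The cells with $r=R$ cancel the top. The cells with $j=L$ complete the right boundary to unclipped differences, which telescope. Hence

$$\sum_g\beta_g=X_{0,0}-X_{L,R}. \tag{5}$$

*The expansion.* Fix a vertex $u$. Independently at each grid point, pick a hub $(t,S)$ with probability $\phi_{t,S}(u)$, and let $X_g$ be its value.

Clusters on the bottom row and the left column are singletons, so $X_g=f(u)$ there. At $(L,R)$ the pseudometric is zero, so only $S=V$ can be picked. Thus $X_{L,R}$ is a constant that does not depend on $u$.

Let $\beta_\theta$ be the number $\beta_g$ computed from the hubs that define $\theta$. These hubs are picked with probability $\theta(u)$. Taking expectations in (5) gives

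$$f(u)=X_{L,R}+\sum_\theta\beta_\theta\,\theta(u).$$

*The two bounds.* If $j<L$, then $\beta_\theta$ is a signed sum of at most four clipped differences. So $|\beta_\theta|\le8\Delta h_{j+1}=32\omega\Delta\lambda_\theta$. For $j=L$ the first bound is vacuous.

For the second bound, the cells with $r=R$ contribute nothing, since $\mu_R=0$. Let $r<R$. Unclipped differences cancel around a four-point cell. So for both kinds of cell, $\beta_\theta$ is a signed sum of terms $\mathrm{ex}$ in which each point of the cell occurs at most twice.

Let $t(g')$ be the chain of the hub that $\theta$ uses at $g'$. For any $u\in\mathrm{supp}\,\theta$, the triangle inequality through $f(u)$ gives

$$|\mathrm{ex}(g',g'')|\le\eta_{g',t(g')}(u)+\eta_{g'',t(g'')}(u).$$

Therefore

$$\tau_\theta|\beta_\theta|\le2\sum_{u\in\mathrm{supp}\,\theta}\mu_r(u)\sum_{g'\in Q_g}\eta_{g',t(g')}(u).$$

Fix the cell and the chains $t(g')$. The corresponding functions $\theta$ have disjoint supports. Every $g'=(j',r')\in Q_g$ with $r'\ge1$ satisfies $\mu_r\le\mu_{r'-1}$. By (4), these functions contribute at most $8\gamma\mathcal E(f)$ in total. There are at most $\omega$ choices of cell and chains. □

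*Proof of Theorem 3(a).* Let $E_\theta$ be the set of edges touching $\mathrm{supp}\,\theta$. If $\theta$ belongs to the cell of $(j,r)$, then $|\nabla_e\theta|\le\ell^{(j)}_e+Y_r(e)$ on $E_\theta$, and $\nabla_e\theta=0$ elsewhere. So every vector $x$ with $0\le x\le c$ satisfies

$$\sum_ex_e|\nabla_e\theta|\le\tau_\theta+\sum_{e\in E_\theta}\ell^{(j)}_ex_e .$$

Since $\ell^{(L)}=0$, it follows for all $\theta$ that

$$\lambda_\theta\Big(\sum_ex_e|\nabla_e\theta|-\tau_\theta\Big)_+\le\frac1{2\omega}\sum_{e\in E_\theta}\ell_ex_e . \tag{6}$$

If $x$ is the load of a feasible flow for $b$, then $|\langle\theta,b\rangle|\le\sum_ex_e|\nabla_e\theta|$. Each edge belongs to at most $2\omega$ of the sets $E_\theta$. Summing (6) gives $A(b)\le\mathrm{OPT}_G(b)$.

For the other inequality assume $A(b)<\infty$, so that $|\langle\theta,b\rangle|\le\tau_\theta$ whenever $\lambda_\theta=\infty$. Since $b$ sums to zero, Lemma 6 gives, for every $f$,

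$$\langle b,f\rangle\le\sum_\theta|\beta_\theta|\Big(\tau_\theta+\big(|\langle\theta,b\rangle|-\tau_\theta\big)_+\Big)\le8\omega\gamma\,\mathcal E(f)+32\omega\Delta\,A(b).$$

Take $\alpha=8\omega\gamma=O(\Lambda^{12})$, which is at least $32\omega\Delta$. Then $\langle b/\alpha,f\rangle-\mathcal E(f)\le A(b)$ for all $f$, and (3) finishes the proof. □

*Proof of Theorem 3(b).* Define $p$, $\Psi_e$ and $G'$ as in the proof of Theorem 2, and apply part (a) to $G'$. Discard the constant functions $\theta$, for which $\langle\theta,b\rangle=0$. With gradients and the sets $E_\theta$ now taken in $G$, put

$$v_\theta=\frac{\langle\theta,b\rangle}{\|(w_e\nabla_e\theta)_e\|_p},\qquad \Pi b=(2\omega)^{-1/q}\,v .$$

Each column of $\Pi$ has at most $\omega$ nonzeros.

For any flow for $b$ with load $x$, Hölder's inequality gives $|v_\theta|\le\|(x_e/w_e)_{e\in E_\theta}\|_q$. Each edge lies in at most $2\omega$ sets $E_\theta$, so $\|\Pi b\|_q\le\mathrm{opt}_{q,G}(b)$.

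Conversely, suppose $\|v\|_q\le1$. By the equality case of Hölder's inequality, for each $\theta$ there is a vector $x^\theta\ge0$ supported on $E_\theta$ with

$$\|x^\theta/w\|_q=|v_\theta|,\qquad \sum_ex^\theta_e|\nabla_e\theta|=|\langle\theta,b\rangle| .$$

Place $x^\theta$ on $G'$ by Lemma 5(a). Inequality (6) does not require $x^\theta$ to be the load of a flow, so it applies and gives

$$A(b)\le\frac1{2\omega}\sum_\theta\Big(2\sum_e\Psi_e(x^\theta_e)+\frac{|E_\theta|}m\Big)\le\frac{2+2\omega}{2\omega}\le2 .$$

Part (a) now yields $\mathrm{OPT}_{G'}(b/\alpha)\le2$. By Lemma 5(b), $\mathrm{opt}_{q,G}(b)\le\alpha(I+1)$. By homogeneity, the total factor is at most $(2\omega)^{1/q}\alpha(I+1)=O(\Lambda^{19})$. □

**Discussions.** Moving demand between two vertices changes only $O(\Lambda^6)$ terms of $A(b)$ or coordinates of $\Pi b$. On a fixed graph, both estimates can therefore be maintained with polylogarithmically many arithmetic operations per demand update. The updates may be chosen adaptively, since the guarantees hold for all $b$.

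Known lower bounds for $q=1$ show that the losses cannot be removed in general:

- A single tree distorts the distances of the $n$-cycle by $\Omega(n)$ (Rabinovich & Raz, 1998), so more than one forest is needed.
- Labels of polylogarithmic size force distortion $\Omega(\log n/\log\log n)$, by counting subgraphs of graphs of high girth (Thorup & Zwick, 2005).
- The columns of $\Pi$ embed the graph metric into $\ell_1$, which requires distortion $\Omega(\log n)$ on expanders (Linial et al., 1995).

## 4. Distributed Vertex Sparsifiers

We return to the message passing model without duplication. Site $i$ holds the edge set $E_i$, and these sets partition $E$. Let $B_i$ be the set of boundary vertices incident with $E_i$. As in Zhu et al. (2021), each site knows which of its vertices are boundary vertices or terminals. We allow the terminals to be announced one at a time.

**Corollary 2 (Online Terminals).** *For a network, or for a weighted graph and a given $q\in[1,\infty]$, there is a protocol in which only the sites send messages. They initially send $O(\Lambda^4\sum_i|B_i|)$ bits. Each new terminal then costs $O(\Lambda^4)$ bits from at most one site. At all times the coordinator holds a graph with $O(\Lambda^3(|T|+\sum_i|B_i|))$ edges that satisfies the flow inequalities of Theorem 1 or Theorem 2, respectively, for the current $T$. The terminals may be chosen adaptively.*

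*Proof.* Each site builds the forests once, for each nontrivial connected component of its own graph. The label of a vertex lists its path to the root in each of these forests, which is $O(\Lambda^3)$ edges in total.

By the volume bounds in Lemma 2 and the rounding in Algorithm 1, all forest parameters lie between $2^{-O(\Lambda)}$ and $2^{O(\Lambda)}$. Round capacities and weights up, and lengths down, to powers of two. This at most doubles $\alpha$. A label then takes $O(\Lambda^4)$ bits, including the names of its nodes.

Site $i$ first sends the labels of $B_i$. A terminal outside $B$ has all its edges at one site, which sends its label. The coordinator takes the union of the labels, keeping each forest edge once and identifying the copies of each vertex of $T\cup B$.

Correctness follows from the boundary decomposition of Zhu et al. (2021), expressed in terms of flows. Restrict a flow in $G$, for a demand on $T$, to one component at one site. The restriction has zero net outflow outside $T\cup B$. It therefore routes a demand covered by the sparsifier of that component, and we replace it by a flow in that sparsifier.

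In the same way, a flow in the coordinator's graph splits into flows on the component sparsifiers, each of which is mapped back with loss $\alpha$. The pieces are edge-disjoint. Costs add, capacities are checked piece by piece, and the $\ell_q$ norm is the $\ell_q$ norm of the norms of the pieces. The overall loss is thus still $\alpha$. Adaptivity is harmless because the forests work for all terminal sets. □

## 5. Conclusion and Future Work

Up to factors polylogarithmic in $mW$, every undirected network is a sum of a few shallow forests over which vertex sparsification is decomposable. One nested hierarchy gives this for minimum-cost flows and for each $\ell_q$ norm. The same hierarchy yields sparse linear sketches of the single-commodity costs.

We have not optimized the exponents, and the algorithm solves many linear programs, so the results are structural and we report no experiments. The main open problem is to construct these objects in nearly linear time, which would make the sketches usable as preconditioners in fast flow algorithms. It is also open whether polylogarithmically many forests can achieve a constant factor when $q=2$.
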